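# Subset Coresets for SVD on Infinite Streams Need Quadratic Space

Claude

*Autonomous unpublished manuscript*

## Abstract

A subset coreset for Singular Value Decomposition (SVD) is a reweighted selection of the rows of a matrix $A\in\mathbb R^{n\times d}$ that approximates $A^\top A$ within a factor $1\pm\epsilon$. Offline, $O(d/\epsilon^2)$ rows suffice, and randomized streaming algorithms nearly match this at any one fixed time. We prove that remaining correct throughout an infinite stream takes $\Theta(d^2)$ stored rows, for every fixed $\epsilon\in(0,1)$. Approximation therefore saves only a constant factor over an exact coreset. The lower bound allows randomness, arbitrary reweighting and unlimited side information. With smaller space the error becomes exponential: $m$ rows force distortion $\exp(\tilde\Omega(d^2/m))$.

We also give a deterministic algorithm that stores $O(d^{3/2}\sqrt{\log n}/\epsilon)$ rows. For deterministic algorithms, quadratic space thus becomes necessary exactly at stream length $2^{\Theta(d)}$, and the optimal distortion at length $2^d$ is $\exp(\tilde\Theta(d^2/m))$.

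## 1 Introduction

A coreset stands in for a dataset that is too large to keep. It is most useful when it consists of actual data points. If the rows of a matrix are documents, for example, then selected rows are still sparse and still readable, while linear combinations of rows are neither.

We study SVD coresets when the rows $a_1,a_2,\ldots\in\mathbb R^d$ arrive in a stream that never ends. Braverman, Feldman, Lang, Rus and Statman [4] gave an algorithm for this setting whose space does not depend on the stream length. It keeps the Gram matrix and a random sample of the rows. At each fixed time, with good probability, the sample has $O(d\log^2 d/\epsilon^2)$ rows and yields an $\epsilon$-coreset.

An infinite stream gives such an algorithm infinitely many chances to fail. One would like a single run that stays small and correct forever, or at least from some time onward. Carathéodory's theorem achieves this with $O(d^2)$ rows and no error at all. We show that no algorithm improves on this by more than a constant factor.

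A *row-storing algorithm* may remember and compute whatever it likes, but a row that it discards cannot return to the coreset. The stored rows have *distortion at most $K$* if some reweighting of them approximates the Gram matrix within a factor $K$. Section 4 has the formal definitions.

**Theorem 1 (Main Theorem).** *There is an absolute constant $c>0$ with the following property. For $2\le d\le m\le d^2$, let*
$$K(d,m)=\max\left\{\frac{d^2}{80m},\ \frac12\exp\left(\frac{c\,d^2}{m\ln^2 d}\right)\right\}.$$
*There is a random infinite stream in $\mathbb R^d$ on which every row-storing algorithm, with probability one, infinitely often stores more than $m$ rows or has distortion greater than $K(d,m)$. For each deterministic algorithm, this happens on some stream of at most $2^d$ rows.*

The random stream is oblivious, and the same distribution works against all algorithms. For fixed $\epsilon$ and large $d$, the first term shows that an $\epsilon$-coreset needs more than $\frac{1-\epsilon}{1+\epsilon}\cdot\frac{d^2}{80}$ rows infinitely often. The second term shows that a hard limit of $d\,\mathrm{polylog}(d)$ rows forces distortion $\exp(d/\mathrm{polylog}(d))$. The bad times are rare, so the fixed-time guarantee of [4] is not contradicted.

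Our second result shows that the length $2^d$ and the exponent $d^2/m$ are the right ones.

**Theorem 2.** *Let $1\le b\le d$ be an integer and let $1/b\le\sigma\le1$. There is a deterministic algorithm that keeps the Gram matrix and at most $2100\,db$ weighted rows, and whose distortion after $n$ rows is at most*
$$\exp\left(\frac{16\sigma d+\sigma^{-1}\ln n}{b}\right).$$

**Corollary 3.** *For deterministic row-storing algorithms:*

1. *An $\epsilon$-coreset can be maintained on streams of length $N\ge2$ with $O(d^{3/2}\sqrt{\log N}/\epsilon)$ rows. For fixed $\epsilon$, therefore, $o(d^2)$ rows suffice when $N=2^{o(d)}$, while $\Omega(d^2)$ are needed when $N=2^d$.*
2. *For $2100d\le m\le d^2$, the best distortion achievable with $m$ rows on streams of length $2^d$ lies between $\frac12\exp(cd^2/(m\ln^2d))$ and $\exp(O(d^2/m))$.*

As in [4], we count real vectors rather than bits, and the hard streams are very badly conditioned. We claim no running-time bound for Theorem 2. We also leave open whether distortion $\exp(O(d^2/m))$ can be sustained on infinite streams.

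## 2 Prior Work

| Work | Stored rows | Guarantee |
|---|---|---|
| [1] | $O(d/\epsilon^2)$ | offline |
| [1] with merge-and-reduce | $O(d\log^3N/\epsilon^2)$ | deterministic, first $N$ rows |
| [14] | $O(d\log d/\epsilon^2)$ | randomized, one fixed time |
| [4] | $O(d\log^2d/\epsilon^2)$ | randomized, one fixed time |
| Carathéodory, see [13] | $O(d^2)$ | exact, all times |
| **Corollary 3** | $O(d^{3/2}\sqrt{\log N}/\epsilon)$ | deterministic, first $N$ rows |
| **Theorem 1** | $\Omega(d^2)$ necessary | all times, even with randomness |

The starting point for this paper is [4]. More recent randomized algorithms remove the dependence on the stream length from the number of words stored, for bounded integer inputs [6, 17]. To our knowledge, the best earlier lower bound for algorithms that may discard and reweight rows is the offline bound $\Omega(d/\epsilon^2)$; see [16].

In online row sampling, an accepted row is never discarded. The size must then grow with the conditioning of the stream [5]. The deterministic and adversarially robust algorithms of [3, 11] work in that model. Its lower bound depends on irrevocability and does not apply here.

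Ghashami and Phillips [10] showed that a row-retaining analogue of Frequent Directions cannot work in the same way as the original. The argument closest in spirit to ours is the recursive adversary of Cormode and Veselý [7] for deterministic comparison-based quantile summaries.

## 3 Our Techniques

Distortion is unchanged by an invertible change of coordinates. An adversary can therefore act as if it applied linear maps to the past, by applying their inverses to the future. In the limit these maps may be singular, which lets it reuse dimensions.

We place the rows at the leaves of a binary tree of height $h$ and give each one of $b$ colors. When two subtrees are complete, we translate them by opposite vectors in $\{\pm1\}^b$. An average leaf ends at distance $\sqrt{hb}$ from the origin. The signs are chosen so that a leaf that stays in memory keeps moving forward in the coordinate of its own color, and it ends at distance about $h$. If $h\gg b$, every stored row is an outlier, and no weights can correct this. The algorithm can interfere only by storing about $hb$ rows, while the construction occupies only $h+b+1$ dimensions. Stacking such trees, with a random projection [12] between them, multiplies the gains.

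The algorithm of Theorem 2 minimizes a potential over the weights and shows that a minimizer has small support. Finding a good direction for a spectral potential by counting dimensions follows discrepancy walks such as [15]. Paying for second-order error from a reserve inside the potential is related to [9]. Our quadratic allowance for the eigenvalues is in the spirit of the weights in [8].

Section 5 reduces the lower bound to a game with linear maps, and Sections 6 and 7 give strategies for that game. Section 8 proves Theorem 1. Section 9 proves Theorem 2.

## 4 Preliminaries

**Notation.** $A_n$ is the matrix with rows $a_1,\ldots,a_n$, each treated as a column vector in formulas. Norms are Euclidean, $\preceq$ is the positive semidefinite order, and $t_+=\max(t,0)$.

**Definition 1 (Row-Storing Algorithm).** After reading $a_n$, a row-storing algorithm selects a set $S_n\subseteq S_{n-1}\cup\{n\}$, where $S_0=\emptyset$. The selection may depend on all of $A_n$ and on random coins.

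**Definition 2 (Distortion).** A set $S$ of rows has distortion at most $K$ for $A$ if there are weights $w_i\ge0$ with
$$A^\top A\preceq\sum_{i\in S}w_ia_ia_i^\top\preceq K\,A^\top A.$$

An $\epsilon$-coreset in the sense of [4] preserves the sum of squared distances to every affine hyperplane within $1\pm\epsilon$. Taking hyperplanes through the origin shows that a subset $\epsilon$-coreset has distortion at most $(1+\epsilon)/(1-\epsilon)$. Conversely, distortion $1+\epsilon$ for the rows $(a_i,1)\in\mathbb R^{d+1}$ gives an $\epsilon$-coreset.

**Fact 1 (Carathéodory).** *Distortion $1$ can be maintained forever with $d(d+1)/2$ rows.*

*Proof.* Insert each row with weight $1$. If more than $d(d+1)/2$ rows are stored, their outer products are linearly dependent. Move the weights along a dependence until one of them reaches zero, and discard that row. ∎

The following test rules out all weights at once.

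**Lemma 1.** *Let $X,Y$ be linear maps and $\kappa>0$. Suppose that $\|Xa_i\|^2\ge\kappa\|Ya_i\|^2$ for every $i\in S$, and that*
$$K\sum_i\|Xa_i\|^2<\kappa\sum_i\|Ya_i\|^2,$$
*where the sums run over all rows. Then $S$ has distortion greater than $K$.*

*Proof.* Weights as in Definition 2 would give
$$\kappa\sum_i\|Ya_i\|^2\le\kappa\sum_{i\in S}w_i\|Ya_i\|^2\le\sum_{i\in S}w_i\|Xa_i\|^2\le K\sum_i\|Xa_i\|^2.\qquad∎$$

## 5 Attacks

We first give the adversary an extra power. In each round it inserts a vector, sees what the algorithm stores, and then applies a linear map to all vectors inserted so far.

**Definition 3 (Attack).** Fix $m$ and $N$. A *history* is a sequence of sets $H=(H_1,\ldots,H_N)$ with $H_j\subseteq H_{j-1}\cup\{j\}$ and $|H_j|\le m$, where $H_0=\emptyset$. An *attack of length $N$* assigns to each history:

- vectors $p_j\in\mathbb R^{d-1}$, with $p_j$ depending only on $H_1,\ldots,H_{j-1}$;
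- linear maps $T_j$ of $\mathbb R^{d-1}$, possibly singular, with $T_j$ depending only on $H_1,\ldots,H_j$;
- a linear map $X$ into a Euclidean space and a linear functional $Y$.

The attack has *strength $K$* if, for every history, the final vectors $\hat p_j=T_N\cdots T_jp_j$ satisfy
$$Y\hat p_j=1\ \text{ for all }j,\qquad \frac1N\sum_{j=1}^N\|X\hat p_j\|^2\le1,\qquad \|X\hat p_j\|^2\ge K\ \text{ for all }j\in H_N.$$

An ordinary stream can carry out any attack, whatever has come before it.

**Lemma 2.** *Suppose there is an attack of length $N$ and strength $K$. Let $0<K'<K$, and fix a finite prefix of rows in $\mathbb R^d$. There are rows $a_1(H),\ldots,a_N(H)\in\mathbb R^d$, with $a_j(H)$ depending only on $H_1,\ldots,H_{j-1}$, such that the following holds for every history. After these rows are appended, the entire prefix together with $\{a_j(H):j\in H_N\}$ has distortion greater than $K'$.*

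*Proof.* Add a coordinate with unit vector $e_*$. Extend each $T_j$ by $T_je_*=e_*$, extend $Y$ by $Ye_*=0$, and append the new coordinate to the output of $X$. Choose $\kappa$ and $\zeta>0$ with $K'(1+\zeta)<\kappa<K$.

Choose $g\in\mathbb R^d$ that is not orthogonal to any nonzero prefix row. Scale it so that the sum of $\langle g,a\rangle^2$ over the prefix is at most $\zeta N$, and put $T_0a=\langle g,a\rangle e_*$. For $\eta>0$ define
$$G_j=(T_j+\eta I)\cdots(T_0+\eta I),\qquad a_j(H)=G_{j-1}^{-1}p_j.$$
There are finitely many histories, so all the inverses exist for small $\eta$. The row $a_j(H)$ has the required dependence on $H$.

As $\eta\to0$, we have
$$G_Na_j(H)=(T_N+\eta I)\cdots(T_j+\eta I)p_j\longrightarrow\hat p_j,$$
and $G_Na\to\langle g,a\rangle e_*$ for each prefix row $a$. The limit $z$ of a row in $H_N$, or of a nonzero prefix row, satisfies $\|Xz\|^2>\kappa|Yz|^2$. Summing over the limits of all rows gives
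$$K'\sum\|Xz\|^2\le K'(1+\zeta)N<\kappa N=\kappa\sum|Yz|^2.$$

These are finitely many strict inequalities, so one small $\eta$ preserves them for all histories. Zero rows satisfy the first hypothesis of Lemma 1 trivially. Apply that lemma to $XG_N$ and $YG_N$. ∎

## 6 Tree Construction

**Theorem 4.** *If $d\le m\le d^2/72$, there is an attack of length at most $2^d$ and strength $d^2/(72m)$.*

Identify the rounds, from left to right, with the leaves of a complete binary tree. For an internal node $v$, let $\chi_v(j)$ be $+1$ if leaf $j$ is under the left child of $v$, $-1$ if it is under the right child, and $0$ otherwise. We use two rules, breaking ties in any fixed way.

- **Colors.** Leaf $j$ receives a color in $\{1,\ldots,b\}$ that occurs least often in $H_{j-1}$.
- **Signs.** Let $j$ be the last leaf under $v$. Define $y_v\in\{\pm1\}^b$ by setting $y_v(k)=+1$ exactly when some leaf of $H_j$ under the left child of $v$ has color $k$.

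Call an internal ancestor $v$ of leaf $j$ *bad for $j$* if $\chi_v(j)y_v(k)=-1$, where $k$ is the color of $j$. The next lemma holds for a tree of any height.

**Lemma 3.** *Each leaf in $H_N$ has at most $m/b$ bad ancestors.*

*Proof.* Let $j\in H_N$ have color $k$. It is stored in every round from $j$ onward. If $j$ is under the left child of $v$, then $j$ itself makes $y_v(k)=+1$, so $v$ is not bad.

Suppose $j$ is under the right child and $v$ is bad. Then some leaf $i$ of color $k$ under the left child is stored when $y_v$ is defined. Since $i<j$ and discarded leaves never return, $i\in H_{j-1}$. Different bad ancestors have disjoint left subtrees, so they give different leaves $i$. By the color rule, $H_{j-1}$ has at most $m/b$ leaves of color $k$. ∎

An average leaf moves much less, however the signs were chosen.

**Lemma 4.** *In a complete binary tree of height $h$, any vectors $y_v\in\{\pm1\}^b$ satisfy*
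$$\sum_j\Big\|\sum_v\chi_v(j)y_v\Big\|^2=2^hhb.$$

*Proof.* The functions $\chi_v$ are pairwise orthogonal. Indeed, two of them either have disjoint supports, or one is constant on the support of the other, which sums to zero. The left side is therefore $b\sum_v\sum_j\chi_v(j)^2$. Each leaf has $h$ internal ancestors. ∎

It remains to produce these sums in few dimensions. Split the coordinates into an accumulator $x\in\mathbb R^b$ and $h+1$ scalar registers. A free register is zero in every vector. Each assignment below is a linear map applied to all inserted vectors, and $T_j$ is the composition of the assignments in round $j$.

**Algorithm 1 (round $j$ of the attack).**

1. Color leaf $j$ and assign it a free register $u_j$.
2. Insert the vector that is $1$ in $u_j$ and $0$ elsewhere. Observe $H_j$.
3. For each internal node $v$ whose last leaf is $j$, from lowest to highest, let $u,u'$ be the registers of its left and right children. Set
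$$x\leftarrow x+(u-u')y_v,\qquad u\leftarrow u+u',\qquad u'\leftarrow0.$$
Assign $u$ to $v$ and free $u'$.

*Proof of Theorem 4.* Before round $j$, the occupied registers belong to the left siblings of nodes on the path from $j$ to the root. There are at most $h$ of them, so $h+1$ registers suffice. By induction, the register of a node equals $1$ on the leaves under it and $0$ on all others.

At the end, every leaf has value $1$ in the root register, and leaf $j$ has accumulator $\sum_v\chi_v(j)y_v$. Let $Y$ read the root register and let $X$ read $x/\sqrt{hb}$. Lemma 4 shows that $\|X\hat p_j\|^2$ has average $1$.

Take $h=\lceil d/2\rceil$ and $b=\lceil8m/d\rceil\le9m/d$. The hypotheses give $d\ge72$ and $b\le d/8$, so $b+h+1\le d-1$. By Lemma 3, a leaf $j\in H_N$ has value at least $h-2m/b\ge h/2$ in the coordinate of its color. Hence
$$\|X\hat p_j\|^2\ge\frac{h}{4b}\ge\frac{d^2}{72m}.\qquad∎$$

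## 7 Amplifying the Distortion

**Theorem 5.** *There is an absolute constant $c>0$ such that the following holds for $2\le d\le m\le d^2$. If $K_0=\frac12\exp(cd^2/(m\ln^2d))$ is at least $1$, then there is an attack of length at most $2^d$ and strength greater than $K_0$.*

We will use the output of one tree as a register in the next. The output must first be compressed. Put $s=\lceil11\ln(4m)\rceil$.

**Lemma 5.** *Given finitely many vectors $z_j$, at most $m$ of them marked, there is a linear map $\Pi$ into $\mathbb R^s$ with*
$$\sum_j\|\Pi z_j\|^2\le2\sum_j\|z_j\|^2,\qquad \|\Pi z_j\|^2\ge\tfrac12\|z_j\|^2\ \text{ for every marked }j.$$

*Proof.* Give $\Pi$ independent $N(0,1/s)$ entries. By Markov's inequality, the first condition fails with probability at most $1/2$. By the Chernoff bound for a chi-squared variable, the second fails for a given $j$ with probability at most $(\sqrt e/2)^{s/2}\le e^{-s/11}\le1/(4m)$. The total failure probability is at most $3/4$. ∎

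Let $h=1024b$, and use a tree of height $Rh$ with the same color and sign rules. *Stage $r$* consists of the nodes with heights in $((r-1)h,rh]$. The coordinates are now:

- one coordinate that equals $1$ on every leaf and is never changed;
- $Rh+1$ registers, each a copy of $\mathbb R^s$;
- an accumulator $x_r\in\mathbb R^b\otimes\mathbb R^s$ for each stage $r$.

A new leaf has a unit vector in its own register and zero in all other registers and accumulators. At a node $v$ of stage $r$, step 3 of Algorithm 1 becomes
$$x_r\leftarrow x_r+y_v\otimes(u-u'),\qquad u\leftarrow u+u',\qquad u'\leftarrow0.$$
If $v$ has height exactly $rh$, we then *close* it by setting
$$u\leftarrow\Pi_v\big(u,\ x_r/\sqrt{hb}\big),\qquad x_r\leftarrow0.$$
Here $\Pi_v$ comes from Lemma 5, applied to the vectors $z_j=(u,x_r/\sqrt{hb})$ of the leaves under $v$, with the currently stored leaves marked.

Between two closings in stage $r$, all updates of $x_r$ occur under a single node of height $rh$. Closing that node therefore affects only its own leaves.

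Let $u^r(j)$ be the register value of leaf $j$ just after its ancestor of height $rh$ is closed, and let $u^0(j)$ be its initial unit vector. Put $\phi_r(j)=\sum_{v\text{ in stage }r}\chi_v(j)y_v$. The register value of a leaf changes only at closings. Just before the closing in stage $r$, the accumulator of leaf $j$ is thus $\phi_r(j)\otimes u^{r-1}(j)$, and
$$\|z_j\|^2=\|u^{r-1}(j)\|^2\left(1+\frac{\|\phi_r(j)\|^2}{hb}\right).\tag{1}$$

**Lemma 6.** *Under any node of height $rh$, the average of $\|u^r(j)\|^2$ is at most $4^r$.*

*Proof.* The case $r=0$ is immediate. For $r\ge1$, the function $\phi_r$ is constant on each of the $2^h$ subtrees of height $(r-1)h$. By Lemma 4, the second factor in (1) averages to $2$ over these subtrees. By induction, the first factor has average at most $4^{r-1}$ within each of them. So $\|z_j\|^2$ has average at most $2\cdot4^{r-1}$, and $\Pi_v$ at most doubles it. ∎

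The algorithm may concentrate its memory on some stages, but Lemma 3 limits how many it can spoil.

**Lemma 7.** *If $m\le128Rb^2$, then $\|u^R(j)\|^2\ge8^R$ for every $j\in H_N$.*

*Proof.* Leaf $j$ has at most $m/b\le Rh/8$ bad ancestors. At least $R/2$ stages therefore contain at most $h/4$ of them. In each such stage $\|\phi_r(j)\|\ge h/2$, so the second factor in (1) is at least $h/(4b)=256$. In every other stage it is at least $1$.

The leaf is marked at each of its $R$ closings, and each closing loses at most a factor $2$. Hence $\|u^R(j)\|^2\ge2^{-R}256^{R/2}=8^R$. ∎

*Proof of Theorem 5.* Take
$$b=\lceil17ms/d\rceil\le18ms/d,\qquad R=\lfloor d/(1028bs)\rfloor.$$
Then $R>d^2/(18504\,ms^2)-1$, and $s\le46\ln d$. For a suitable absolute constant $c$ this gives $2^R>K_0\ge1$. In particular $R\ge1$, so $R\ge d/(2056bs)$ and $128Rb^2\ge db/(17s)\ge m$.

The number of coordinates is $1+s+1025Rbs\le d-1$, and the length is $2^{Rh}\le2^d$. Let $Y$ read the constant coordinate, and let $X$ read the root register divided by $2^R$. Lemmas 6 and 7 show that the attack has strength $2^R$. ∎

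## 8 Infinite Streams

An attack reacts to the algorithm. On an infinite stream the adversary can instead guess the algorithm's choices, and repeat until it guesses correctly.

*Proof of Theorem 1.* If $K(d,m)<1$, any stream of nonzero rows works. Otherwise Theorem 4 or Theorem 5 gives an attack of length $N\le2^d$ and strength greater than $K(d,m)$. Let $\mathcal H$ be its finite set of histories.

Build the stream in phases. In each phase, draw $H\in\mathcal H$ uniformly and independently. Append the rows $a_1(H),\ldots,a_N(H)$ given by Lemma 2, with $K'=K(d,m)$ and with the earlier phases as the prefix. This process does not refer to the algorithm.

Fix the algorithm's coins and the draws of all earlier phases. Define a history $H^*$ inductively. Feed the algorithm the row $a_j$ determined by $H_1^*,\ldots,H_{j-1}^*$, and let $H_j^*$ be the set of rows from this phase that it then stores. If it stores more than $m$ rows in some round, use empty sets for that round and all later ones.

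If the draw equals $H^*$, the actual run agrees with this simulation until the algorithm exceeds $m$ rows or the phase ends. In the latter case Lemma 2 shows that the distortion exceeds $K(d,m)$.

Each phase thus contains a failure with probability at least $1/|\mathcal H|$, conditionally on the past. For every $k$, the probability of no failure after phase $k$ is zero. Almost surely, then, there are infinitely many failures.

For a deterministic algorithm, the rows $a_j(H^*)$ of the first phase form the required finite stream. ∎

## 9 Streaming Algorithm

We now prove Theorem 2. Put
$$\gamma=\frac1{2\sigma b}\le\frac12,\qquad J=\lceil d/b\rceil+5\le\frac{7d}{b},\qquad \beta_j=b\,(J-j)_+^2.$$
Let $f$ be the convolution of $t_+$ with a smooth even probability density supported on $[-1,1]$. It is smooth, convex, nondecreasing and $1$-Lipschitz. It satisfies $f(t)\ge t_+$, with equality for $|t|\ge1$.

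At time $n$, let $L=A_n^\top A_n$. For weights $w\ge0$ define
$$P=\sum_iw_i^{1+\gamma}a_ia_i^\top,\qquad Q=\sum_iw_i^{1-\gamma}a_ia_i^\top.$$
We will bound $P$ from below and $Q$ from above. All inverses are taken on the row space of $A_n$.

Form one list $(t_k)$ of at most $2d$ numbers. It contains $\sigma^{-1}\ln\lambda$ for each eigenvalue $\lambda$ of $L^{-1/2}QL^{-1/2}$ on the row space, and $-\sigma^{-1}\ln\lambda$ for each eigenvalue $\lambda$ of $L^{-1/2}PL^{-1/2}$ on that space. For integers $j\ge1$ set $E_j=\sum_kf(t_k-j)$, and define
$$\Phi_n(w)=\sum_{j=1}^J(E_j-\beta_j)_+^3+2^{-n}\sum_i\sqrt{w_i}.$$
If the support of $w$ does not span the row space, put $\Phi_n(w)=\infty$. The potential is then continuous as a map into $[0,\infty]$, so the minimum below exists.

**Algorithm 2 (on receiving $a_n$).**

1. Add $a_na_n^\top$ to $L$.
2. Choose $w$ minimizing $\Phi_n$ among nonnegative vectors supported on $S_{n-1}\cup\{n\}$ with $\sum_iw_i=n$.
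3. Let $S_n$ be the support of $w$, and discard all other rows.

**Lemma 8.** *The chosen weights satisfy $\Phi_n(w)\le1$. Consequently $E_j\le\beta_j+1$ for every $j\ge1$.*

*Proof.* Extend the previous weights by $w_n=1$. This adds $a_na_n^\top$ to each of $L$, $P$ and $Q$.

Fix $t\ge0$ and put $\theta=e^{\sigma t}$. The number of indices with $t_k>t$ is the total number of positive eigenvalues of $Q-\theta L$ and $L-\theta P$. Both matrices change by $(1-\theta)a_na_n^\top\preceq0$, so this number does not increase. Since
$$E_j=\int_0^\infty f'(t-j)\,\#\{k:t_k>t\}\,dt,$$
no $E_j$ increases. The potential therefore grows by at most $2^{-n}$, and step 2 can only lower it. Summing over time gives $\Phi_n(w)\le1$.

The bound on $E_j$ follows for $j\le J$. For $j>J$, use $E_j\le E_J\le1$. ∎

Call $j\le J$ *active* if $E_j>\beta_j$. The *window* of $j$ is the set $\{k:|t_k-j|\le2\}$. The quadratic shape of $\beta_j$ keeps active windows small.

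**Lemma 9.** *The window of an active $j$ has at most $17b$ elements.*

*Proof.* If $j\le4$, then $\beta_j-\beta_{j+1}\ge2d+b$. Hence
$$E_j\le E_{j+1}+2d\le\beta_{j+1}+2d+1\le\beta_j,$$
and $j$ is not active. For an active $j\ge5$, Lemma 8 gives
$$E_{j-4}+E_{j+4}-2E_j\le\beta_{j-4}+\beta_{j+4}-2\beta_j+2\le32b+2.$$

By convexity, each $k$ contributes a nonnegative amount to the left side. If $u=t_k-j\in[-2,2]$, its contribution is $u+4-2f(u)$. This function is concave and equals $2$ at both endpoints, so it is at least $2$. The window thus has at most $16b+1$ elements. ∎

**Lemma 10.** $|S_n|\le2100\,db$.

*Proof.* For $\xi\in\mathbb R^{S_n}$, consider the line $w_i(\tau)=w_i(1+\tau\xi_i)$. Dots denote derivatives at $\tau=0$. We will impose fewer than $2100\,db$ homogeneous linear conditions on $\xi$ so that the line is feasible near $\tau=0$ and $\ddot\Phi_n<0$ for every nonzero solution. This contradicts minimality if the support is larger.

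*First-order conditions.* Require $\sum_iw_i\xi_i=0$, and require $\dot E_j=0$ for every active $j$. With $\mu_j=3(E_j-\beta_j)_+^2$, we obtain
$$\ddot\Phi_n=\sum_{j\text{ active}}\mu_j\ddot E_j-2^{-n-2}\sum_i\sqrt{w_i}\,\xi_i^2.\tag{2}$$
It suffices to make the contributions of $P$ and of $Q$ to the first sum nonpositive.

We treat the two together. Put $\alpha=1+\gamma$ for $P$ and $\alpha=1-\gamma$ for $Q$, and define
$$v_i=w_i^{\alpha/2}L^{-1/2}a_i,\qquad M=\sum_iv_iv_i^\top,\qquad \Delta=\sum_i\xi_iv_iv_i^\top.$$
Then $M$ is positive definite, $\dot M=\alpha\Delta$, and $\ddot M=\alpha(\alpha-1)\sum_i\xi_i^2v_iv_i^\top$.

The relevant part of $E_j$ is $\operatorname{tr}F_j(M)$, where $F_j(\lambda)=f(\pm\sigma^{-1}\ln\lambda-j)$, with the plus sign for $Q$. Write $g_j=F_j'$. In both cases $(\alpha-1)g_j=-\gamma|g_j|$. Work in an eigenbasis of $M$, with eigenvalues $\lambda_k$. The Daleckii–Krein formula [2, Chapter V] gives
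$$\frac{d^2}{d\tau^2}\operatorname{tr}F_j(M)
=-\alpha\gamma\sum_i\xi_i^2\,v_i^\top|g_j|(M)v_i
+\alpha^2\sum_{k,l}\frac{g_j(\lambda_k)-g_j(\lambda_l)}{\lambda_k-\lambda_l}\,\Delta_{kl}^2,\tag{3}$$
where the quotient means $g_j'(\lambda_k)$ when $\lambda_k=\lambda_l$.

*Window conditions.* Require $\Delta_{kl}=0$ whenever $k$ and $l$ lie in the window of the same active $j$. By Lemma 9, this takes at most $J(17b)^2\le2023\,db$ conditions for $P$ and $Q$ together. For a pair that is not contained in the window of $j$, we claim that
$$\left|\frac{g_j(\lambda_k)-g_j(\lambda_l)}{\lambda_k-\lambda_l}\right|
\le\frac2\sigma\left(\frac{|g_j(\lambda_k)|}{\lambda_l}+\frac{|g_j(\lambda_l)|}{\lambda_k}\right).\tag{4}$$

If $|t_k-t_l|\ge1$, then
$$|\lambda_k-\lambda_l|\ge(1-e^{-\sigma})\max(\lambda_k,\lambda_l)\ge\tfrac\sigma2\max(\lambda_k,\lambda_l),$$
which gives (4). Otherwise $t_k$ and $t_l$ lie on the same side of $j$, both at distance greater than $1$. In that region $g_j$ is either identically zero or equal to $\pm1/(\sigma\lambda)$. The left side of (4) is then $|g_j(\lambda_k)|/\lambda_l$, and the claim holds again.

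Put $W=\sum_j\mu_j|g_j|(M)\succeq0$ and $z_i=v_i^\top Wv_i$. By (3) and (4), the contribution to the first sum in (2) is at most
$$-\alpha\gamma\sum_iz_i\xi_i^2+\frac{4\alpha^2}{\sigma}\operatorname{tr}(W\Delta M^{-1}\Delta).\tag{5}$$

*Spectral conditions.* The trace in (5) is the positive semidefinite quadratic form
$$\sum_{i,i'}\xi_i\xi_{i'}(v_i^\top Wv_{i'})(v_i^\top M^{-1}v_{i'}).$$
Indices with $z_i=0$ do not appear in it, because $Wv_i=0$ for them. In the variables $\sqrt{z_i}\,\xi_i$, the form has trace at most $\sum_iv_i^\top M^{-1}v_i\le d$. It therefore has at most $12db$ eigenvalues above $1/(12b)$.

Require orthogonality to the corresponding eigenvectors. Then (5) is at most
$$\frac{\alpha}{\sigma b}\left(-\frac12+\frac\alpha3\right)\sum_iz_i\xi_i^2\le0,$$
since $\alpha\le3/2$.

In total we have imposed at most $1+J+2023\,db+24\,db<2100\,db$ conditions. ∎

*Proof of Theorem 2.* Lemma 10 gives the space bound. Since $E_J\le1$ and $f(t)\ge t_+$, every $t_k$ is at most $J+1\le8d/b$. Since $w_i\le n$, we also have $P\preceq n^{2\gamma}Q$. Therefore
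$$e^{-8\sigma d/b}L\preceq P\preceq n^{2\gamma}Q\preceq n^{2\gamma}e^{8\sigma d/b}L.$$
The weights $e^{8\sigma d/b}w_i^{1+\gamma}$ give the stated distortion. ∎

*Proof of Corollary 3.* For part 1, take $\sigma=\sqrt{(\ln N)/d}$ and $b=\lceil34\sqrt{d\ln N}/\epsilon\rceil$. If $b>d$, use Fact 1. Otherwise $1/b\le\sigma\le1$, and Theorem 2 gives distortion at most $e^{\epsilon/2}\le1+\epsilon$. Affine hyperplanes are handled in dimension $d+1$, as in Section 4.

For part 2, take $\sigma=1$ and $b=\lfloor m/(2100d)\rfloor$. For $n\le2^d$ the distortion is at most $e^{17d/b}$. Both lower bounds come from Theorem 1. ∎

## References

[1] J. Batson, D. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.

[2] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[3] V. Braverman, P. Drineas, C. Musco, C. Musco, J. Upadhyay, D. Woodruff and S. Zhou. Near optimal linear algebra in the online and sliding window models. *FOCS*, 2020.

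[4] V. Braverman, D. Feldman, H. Lang, D. Rus and A. Statman. Sparse coresets for SVD on infinite streams. arXiv:2002.06296, 2020.

[5] M. Cohen, C. Musco and J. Pachocki. Online row sampling. *APPROX*, 2016.

[6] V. Cohen-Addad, L. Wang, D. Woodruff and S. Zhou. Fast, space-optimal streaming algorithms for clustering and subspace embeddings. arXiv:2504.16229, 2025.

[7] G. Cormode and P. Veselý. A tight lower bound for comparison-based quantile summaries. *PODS*, 2020.

[8] A. Eskin, G. Margulis and S. Mozes. Upper bounds and asymptotics in a quantitative version of the Oppenheim conjecture. *Ann. of Math.*, 1998.

[9] E. Ezeunala and H. Jiang. Kadison–Singer in deterministic polynomial time. arXiv:2609.17266, 2026.

[10] M. Ghashami and J. Phillips. Relative errors for deterministic low-rank matrix approximations. *SODA*, 2014.

[11] G. Goranci, R. Kyng, M. Probst Gutenberg, Y. Zhao and G. Zöcklein. An online sparsification algorithm from the Book. arXiv:2607.23098, 2026.

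[12] W. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*, 1984.

[13] I. Jubran, A. Maalouf and D. Feldman. Introduction to coresets: accurate coresets. arXiv:1910.08707, 2019.

[14] R. Kyng, J. Pachocki, R. Peng and S. Sachdeva. A framework for analyzing resparsification algorithms. *SODA*, 2017.

[15] L. C. Lau, R. Wang and H. Zhou. Spectral sparsification by deterministic discrepancy walk. *SOSA*, 2025.

[16] N. Srivastava and L. Trevisan. An Alon–Boppana type bound for weighted graphs and lowerbounds for spectral sparsification. *SODA*, 2018.

[17] L. Wang, D. Woodruff, S. Xie and S. Zhou. Space-optimal streaming algorithms via efficient encodings. arXiv:2611.40650, 2026.
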